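# THE OPTIMAL EXPONENT FOR THE PULLBACK GEOMETRY OF HEAT KERNEL GAUSSIAN RANDOM FIELDS ON COLLAPSED SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian random field (GRF) whose covariance is the heat kernel at time $t$ induces a metric on its index set. On a closed manifold, this metric recovers the original one as $t\to0$, up to a scalar. The same is known on compact $\mathrm{RCD}(K,N)$ spaces, but without a rate. We prove that on every such space the metric, normalized by the variance of the field, has $L^1$ error $O(t^\alpha)$ for all $\alpha<1/2$. The space may be singular, weighted and collapsed, and the threshold $1/2$ is optimal in every dimension. Along geodesic directions, we also obtain mean square error $O(\sqrt t)$, with a constant that stays bounded under collapse.

***Index Terms***— Gaussian random field, heat kernel, pullback metric, Ricci curvature, collapse, convergence rate

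## 1. INTRODUCTION

In Bayesian regression, one observes $y_i=f(x_i)+\epsilon_i$ and places a Gaussian prior on $f$. When the inputs lie on a closed $n$-dimensional manifold with metric $g$, Zhang, Wang, Xiang and Nehorai [1] take the heat kernel as the covariance. Their main theorem (Theorem 2) states that the metric $g_t$ induced by this field satisfies

$$2t(4\pi t)^{n/2}g_t=g+t\left(\tfrac16\mathrm{Scal}\,g-\tfrac13\mathrm{Ric}\right)+O(t^2).\tag{1}$$

This expansion goes back to Bérard, Besson and Gallot [2]. It requires a smooth space. However, limits of manifolds with Ricci curvature bounded below can lose dimension and acquire weights, boundaries and singularities. A natural class containing these limits is that of $\mathrm{RCD}(K,N)$ spaces, which have Ricci curvature at least $K$ and dimension at most $N$ in a synthetic sense.

Portegies [3] proved uniform almost isometry under lower bounds on the Ricci curvature and the injectivity radius. The work closest to ours is that of Ambrosio, Honda, Portegies and Tewodrose [4]. They proved $L^p$ convergence of the normalized metric on all compact $\mathrm{RCD}(K,N)$ spaces, uniformly in the noncollapsed case. Their arguments use compactness and give no rate. The convergence was extended to noncompact spaces in [5], and the next term was studied in a weak sense in [6]. Quantitative regularity results such as [7, 8] assume noncollapsing.

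We prove that the error is $O(t^\alpha)$ for every $\alpha<1/2$ on all the spaces treated in [4], and that this fails for $\alpha>1/2$. To our knowledge, no rate was previously available in this generality. The main difficulty is that a collapsed space can look lower-dimensional over long ranges of scales, and the field does not see the missing directions there. We show that such ranges occur only on sets of small measure, by running the heat flow from these sets and tracking its entropy.

Several ideas are borrowed. Lemma 1 adapts the commutator method of Ambrosio and Trevisan [9]. Comparing dimensions along a flow is the idea of Bruè and Semola [10]. The dissipation of Fisher information underlies Ni's entropy formula [11], and Ren [12] recently used it to exclude lower-dimensional regular points. The renormalization of harmonic coordinates follows Cheeger and Naber [13], and Lemma 7 quantifies an argument of [14]. Our counting of scales draws on [7] and on Furstenberg's method of averaging over magnifications, as developed in [15].

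## 2. HEAT KERNEL

This section lists the known results that we use and derives three estimates for the heat kernel.

### 2.1. The Index Spaces

Fix $K\le0$ and $1<N<\infty$. For a space $(Z,d,m)$ with full support, put

$$Z_{y,r}=\big(Z,\ d/r,\ m/m(B_r(y)),\ y\big).$$

We write $\operatorname{avg}_B$ for the mean over $B$. Spatial integrals are with respect to $m$, and tensors carry the Hilbert–Schmidt norm.

**(F1) Compactness and splitting** [16–18]. The normalized pointed $\mathrm{RCD}(K,N)$ spaces form a compact set in the pointed measured Gromov–Hausdorff topology. Fix a metric $D\le1$ for it. The operation $Z\mapsto Z_{y,r}$ is jointly continuous. The spaces are geodesic and satisfy the Bishop–Gromov and Poincaré inequalities. An $\mathrm{RCD}(0,N)$ space containing a line splits off a factor $\mathbb R$. In an $\mathrm{RCD}(0,N)$ space, contracting a ball toward a point along geodesics by a factor $a$ retains at least $a^N$ times its measure.

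**(F2) Dimension** [10, 19, 20]. Each space $Z$ has an essential dimension $k=\dim Z$, with $Z_{y,r}\to\mathbb R^k$ as $r\to0$ for almost every $y$. Its tangent module has rank $k$ and carries a canonical metric $g$. The essential dimension is lower semicontinuous.

Throughout, $\mathfrak X$ is a family of compact $\mathrm{RCD}(K,N)$ probability spaces, all of essential dimension $n\ge1$, which is compact in the measured Gromov–Hausdorff topology. A single space is such a family. We take $X\in\mathfrak X$, and all constants are uniform over $\mathfrak X$.

Let $\mathscr M$ be the closure of $\{X_{x,r}:X\in\mathfrak X,\ x\in X,\ 0<r\le1\}$. It is compact and stable under $Z\mapsto Z_{y,r}$ for $r\le1$. Its members are uniformly doubling and have dimension between $1$ and $n$.

**(F3) Heat kernel** ([21, 22] and [4, Section 2]). The kernel $p_t$ of $P_t=e^{t\Delta}$ satisfies, for $t\le10$,

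$$p_t(x,y)\ge\frac{e^{-d(x,y)^2/3t}}{C\,m(B_{\sqrt t}(x))},\qquad p_t+\sqrt t|\nabla p_t|+t|\Delta p_t|\le\frac{Ce^{-d(x,y)^2/5t}}{m(B_{\sqrt t}(x))}.\tag{2}$$

On $X$, the expansion $p_t(x,y)=\sum_je^{-\lambda_jt}\varphi_j(x)\varphi_j(y)$ converges absolutely in the Lipschitz norm. Along convergent sequences of pointed spaces, heat kernels converge locally uniformly and strongly in $H^{1,2}$. Inner products of their gradients converge strongly in $L^q$ for $q<\infty$.

**(F4) Calculus** [19, 23–26]. Functions $u\in\mathrm{Dom}(\Delta)$ have a Hessian, with $\int|\mathrm{Hess}\,u|^2\le\int((\Delta u)^2-K|\nabla u|^2)$. For test functions $u$ and $\rho\ge0$, the quantity

$$\int\left(\tfrac12|\nabla u|^2\Delta\rho-\rho\nabla u\cdot\nabla\Delta u-K\rho|\nabla u|^2\right)\tag{3}$$

is at least $\int\rho|\mathrm{Hess}\,u|^2$ and at least $N^{-1}\int\rho(\Delta u)^2$. Distributionally, $\Delta d(o,\cdot)^2\le C$.

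For $r\le1$, harmonic functions on $B_r$ satisfy $\sup_{B_{3r/4}}|\nabla u|^2\le C\operatorname{avg}_{B_r}|\nabla u|^2$. There are cutoffs $\chi$, equal to $1$ on $B_{r/4}$ and supported in $B_{r/2}$, with $r|\nabla\chi|+r^2|\Delta\chi|\le C$.

**(F5) Splitting maps** ([27, Section 3] and [28, Propositions 1.4 and 1.6]). Write $\Gamma_u=(\nabla u_i\cdot\nabla u_j)_{ij}$. A harmonic $C$-Lipschitz map $u:B_r(x)\to\mathbb R^n$ is *$\eta$-splitting* if $\operatorname{avg}_{B_r(x)}(|\Gamma_u-I|+r^2|\mathrm{Hess}\,u|^2)\le\eta$.

1. Such a map exists when $r$ and $D(X_{x,r},\mathbb R^n)$ are small enough, depending on $\eta$.
2. An $\eta$-splitting map on $B_{2r}(x)$ is $C\sqrt\eta$-splitting on $B_s(y)$ for all $s<r$, provided $y\in B_r(x)$ avoids a set of relative measure $C\sqrt\eta$.
3. If a map is $\eta$-splitting on $B_s(y)$ for all $s<r/\eta$, then the distance from $X_{y,r}$ to the spaces splitting off $\mathbb R^n$ tends to zero as $\eta,r\to0$.

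For $0<t\le1$, define

$$v_t(x)=p_t(x,x),\quad g_t=\sum_je^{-\lambda_jt}d\varphi_j\otimes d\varphi_j,\quad G_t=\frac{2t\,g_t}{v_t},\quad n_t=-2t\,\partial_t\log v_t.$$

For $0<s<t$, we have $g_t(x)=\int d_xp_s(x,y)\otimes d_xp_{t-s}(x,y)\,dm(y)$. By (2), the quantities $|G_t|$, $n_t$ and $\sqrt t|\nabla\log v_t|$ are bounded by $C$. By (2) and the semigroup property,

$$p_t+\sqrt t|\nabla p_t|+t|\Delta p_t|+t|\nabla_x\nabla_yp_t|+t^{3/2}|\nabla_x\Delta_yp_t|\le Cp_{2t},\tag{4}$$

and $p_s(x,y)\le Cv_t(x)$ for $t/2\le s\le4t$.

We also use the weighted means

$$\langle F\rangle_{x,r}=\frac1{m(B_r(x))}\int F(y)e^{-d(x,y)/r}\,dm(y).$$

For $F\ge0$ and $r'\le r\le1$, doubling and (2) give

$$\operatorname{avg}_{B_r(x)}F+P_{r^2}F(x)\le C\langle F\rangle_{x,r},\qquad \langle F\rangle_{x,r}\le C\big\langle\operatorname{avg}_{B_{r'}(\cdot)}F\big\rangle_{x,r}.\tag{5}$$

### 2.2. A Commutator Estimate

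Let $\mathcal A_t$ be the operator with the symmetric kernel $a_t=\int_0^{2t}p_s\,ds/\sqrt{st}$. Then $\mathcal A_t1=2\sqrt2$ and $p_{t/2}\le Ca_t$.

**Lemma 1.** *Let $u\in\mathrm{Dom}(\Delta)$ be Lipschitz and put $h=|\mathrm{Hess}\,u|+|\Delta u|$. Almost everywhere,*

$$|(G_t-g)\nabla u|+\sqrt t\,|\nabla u\cdot\nabla\log v_t|\le C\sqrt t\,\mathcal A_th.\tag{6}$$

*Moreover,*

$$\nabla u\cdot\nabla v_t(x)=\int\big[\mathrm{Hess}\,u(z):T(x,z)+\Delta u(z)\,S(x,z)\big]dm(z),\tag{7}$$

*where $|T|+|S|\le Cv_t(x)a_t(x,z)$ and*

$$\int T(x,\cdot)\,dm(x)=v_tG_t,\qquad\int S(x,\cdot)\,dm(x)=-v_t\left(1+\tfrac12(\operatorname{tr}G_t-n_t)\right).\tag{8}$$

*Proof:* Put

$$\mathcal B(\phi,\psi)=\int\big[2\,\mathrm{Hess}\,u(\nabla\phi,\nabla\psi)-\Delta u\,(\nabla\phi\cdot\nabla\psi+\psi\Delta\phi)\big].$$

The Hessian satisfies

$$2\,\mathrm{Hess}\,u(\nabla\phi,\nabla\psi)=\nabla\phi\cdot\nabla(\nabla u\cdot\nabla\psi)+\nabla\psi\cdot\nabla(\nabla u\cdot\nabla\phi)-\nabla u\cdot\nabla(\nabla\phi\cdot\nabla\psi).$$

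Integration by parts therefore gives $\mathcal B(\phi,\psi)=\int(\psi\nabla u\cdot\nabla\Delta\phi-\Delta\psi\,\nabla u\cdot\nabla\phi)$. If $\partial_s\phi_s=\Delta\phi_s$ and $\partial_s\psi_s=-\Delta\psi_s$, it follows that

$$\frac d{ds}\int\psi_s\nabla u\cdot\nabla\phi_s=\mathcal B(\phi_s,\psi_s),\tag{9}$$

$$\frac d{ds}\int\psi_s(u\phi_s+2s\nabla u\cdot\nabla\phi_s)=2s\mathcal B(\phi_s,\psi_s)-\int\phi_s\psi_s\Delta u.\tag{10}$$

First take $\phi_s=p_s(x,\cdot)$ and $\psi_s=p_{t-s}(x,\cdot)$. At $s=t/2$, the integral in (9) equals $-\frac12\int p_{t/2}^2\Delta u$. As $s\uparrow t$, it tends to $\frac12\nabla u\cdot\nabla v_t(x)$ in $L^2$, by the eigenfunction expansion. This proves (7) with

$$T=4\int_{t/2}^t\nabla_zp_s\otimes\nabla_zp_{t-s}\,ds,\qquad S=-p_{t/2}^2-2\int_{t/2}^t(\nabla_zp_s\cdot\nabla_zp_{t-s}+p_{t-s}\Delta p_s)\,ds.$$

The kernel bounds follow from (4), and (8) follows from the semigroup property. This also bounds the second term in (6).

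Next let $\xi$ be a vector field with $|\xi|\le1$, and let $0<\epsilon<t/2$. Put $a=s+\epsilon$ and $a'=t-s+\epsilon$, and take

$$\phi_s=\xi(x)\cdot\nabla_xp_a(x,\cdot),\qquad\psi_s=p_{a'}(x,\cdot).$$

The integral over $[0,t]$ of the left side of (10) is the following function of $x$:

$$\sum_je^{-\lambda_j(t+\epsilon)}\Big[(\xi\cdot\nabla\varphi_j)P_\epsilon(u\varphi_j+2t\nabla u\cdot\nabla\varphi_j)-\varphi_j\,\xi\cdot\nabla P_\epsilon(u\varphi_j)\Big].$$

As $\epsilon\to0$, it tends in $L^2$ to $v_t(G_t-g)(\nabla u,\xi)$. By (4), the right side of (10) has absolute value at most

$$C\min(a,a')^{-1/2}\int h\,p_{2a}(x,\cdot)\,p_{2a'}(x,\cdot).$$

The kernel with the larger time is at most $Cv_t(x)$. Integrating in $s$ gives the bound $Cv_t\sqrt t\,\mathcal A_th$, which proves (6). ∎

### 2.3. Transport of the Variance

Define the bounded function

$$\zeta_t(z)=\left(\int a_t(x,z)\Big|1-\frac{v_t(x)}{v_t(z)}\Big|\,dm(x)\right)^2+|\operatorname{tr}G_t-n_t|^2+\Big||G_t-g|^2-(n-n_t)\Big|.$$

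Let $\mathscr E_k=\{\mathbb R^1,\dots,\mathbb R^k\}$, with the convention $D(\cdot,\emptyset)=1$.

**Lemma 2.** *For every $\epsilon>0$ and $t\le r^2\le1$,*

$$\langle\zeta_t\rangle_{x,r}\le\epsilon+C_\epsilon\big\langle D(X_{\cdot,\sqrt t},\mathscr E_n)\big\rangle_{x,r}.\tag{11}$$

*Furthermore, uniformly in $X$, $x$ and $r\le1$,*

$$\int_0^\Lambda\langle\zeta_{r^2e^{-2\tau}}\rangle_{x,r}\,d\tau=o(\Lambda)\qquad(\Lambda\to\infty).\tag{12}$$

*Proof:* Suppose that $X_{x,\sqrt t}\to\mathbb R^k$ along a sequence, and rescale to $t=1$. By (F3), $v_1$ tends locally uniformly to a constant. Also $n_1\to k$ locally uniformly, because $v_t$ is convex in $t$.

With $w_y=\nabla p_{1/2}(\cdot,y)$, we have

$$\operatorname{tr}g_1=\int|w_y|^2dm(y),\qquad|g_1|^2=\iint(w_y\cdot w_{y'})^2dm(y)\,dm(y').$$

By (2) and (4), these integrals are uniformly approximated by finite sums. Hence (F3) gives $\operatorname{tr}G_1\to k$ and $|G_1|^2\to k$ in mean on the unit ball. Since $|G_1-g|^2=n-2\operatorname{tr}G_1+|G_1|^2$, the mean of $\zeta_1$ on that ball tends to zero. Together with (5), this proves (11).

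For $Z\in\mathscr M$ with base point $z$, put $f_\tau(Z)=\langle D(Z_{\cdot,e^{-\tau}},\mathscr E_n)\rangle_{z,1}$. These functions are continuous and uniformly bounded. By (F2), they tend to zero pointwise, hence weakly in $C(\mathscr M)$. Mazur's lemma gives a finite convex combination with $\sum_jc_jf_j\le\epsilon$ on $\mathscr M$.

Apply this inequality to the spaces $Z_{y,e^{-\tau}}$ and use (5). We obtain $\sum_jc_jf_{\tau+j}\le C\epsilon$ for all $\tau\ge0$. Thus $\int_0^\Lambda f_\tau\,d\tau\le C\epsilon\Lambda+C_\epsilon$, and (12) follows from (11). ∎

**Lemma 3.** *Let $\rho_s=P_s\rho_0$, where $\rho_0$ is a bounded probability density and $0<s\le1$. Put $u=\log\rho_s$ and $h=|\mathrm{Hess}\,u|+|\Delta u|$, and let $\|\cdot\|_s$ be the norm of $L^2(\rho_sm)$. There is a number $c(s)$, independent of $t$, such that for $t\le s/C$,*

$$\left|\frac d{ds}\int\rho_s\log v_t-c(s)\right|\le\|\mathrm{Hess}\,u\|_s\|G_t-g\|_s+C\|h\|_s\left(\frac ts+\int\zeta_t\rho_s\right)^{1/2}.\tag{13}$$

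*If $s_0<s_1\le1$ and $H=\int\rho_{s_0}\log\rho_{s_0}-\int\rho_{s_1}\log\rho_{s_1}$, then*

$$\int_{s_0}^{s_1}2s\|\mathrm{Hess}\,u\|_s^2\,ds\le H+C,\qquad\int_{s_0}^{s_1}s\|h\|_s^2\,ds\le C(H+1).\tag{14}$$

The optimal exponent will come from the leading coefficients in (13) and in the first inequality of (14), which are exactly one.

*Proof:* Write $\rho=\rho_s$. We first show that

$$\iint a_t(x,z)\frac{|\rho(x)-\rho(z)|^2}{\rho(z)}\le\frac{Ct}s,\qquad J(s):=\int\frac{|\nabla\rho|^2}\rho\le\frac Cs.\tag{15}$$

Both expressions are convex in $\rho$, so we may take $\rho=p_s(o,\cdot)$. The second bound then follows from (2). Integrating the gradient bound along a geodesic of length $d=d(x,z)$ gives

$$\frac{|\rho(x)-\rho(z)|^2}{\rho(z)}\le C\frac{d^2}s\,e^{Cd^2/s}\,\frac{e^{-d(o,z)^2/30s}}{m(B_{\sqrt s}(o))}.$$

Integration against $a_t$ proves the first bound when $t\le s/C$.

The derivative in (13) equals $-\int(\rho/v_t)\nabla u\cdot\nabla v_t$. Insert (7) and replace $(\rho/v_t)(x)$ by $(\rho/v_t)(z)$. The error is at most

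$$C\iint h(z)a_t(x,z)\left(|\rho(x)-\rho(z)|+\rho(z)\Big|1-\frac{v_t(x)}{v_t(z)}\Big|\right).$$

By Cauchy–Schwarz and (15), this is bounded by the last term of (13). By (8), what remains is

$$\int\rho\left[\Delta u-\mathrm{Hess}\,u:G_t+\tfrac12\Delta u\,(\operatorname{tr}G_t-n_t)\right].$$

This gives (13) with $c(s)=\int\rho(\Delta u-\operatorname{tr}\mathrm{Hess}\,u)$.

Finally, $H=\int_{s_0}^{s_1}J\,ds$ and $J'=\int(2\rho\nabla u\cdot\nabla\Delta u-|\nabla u|^2\Delta\rho)$. By (3), the quantity $-J'-2KJ$ dominates both $2\|\mathrm{Hess}\,u\|_s^2$ and $\frac2N\|\Delta u\|_s^2$. Multiply by $s$, integrate by parts and use $0\le sJ\le C$ to obtain (14). ∎

## 3. PULLBACK GEOMETRY

We now define the field and its metric, following [1], and state our results.

**Definition 1.** *The heat kernel GRF on $X$ is $f_t=\sum_je^{-\lambda_jt/2}\xi_j\varphi_j$, where the $\xi_j$ are independent standard Gaussian variables. Its covariance is $p_t$ and its variance is $v_t$.*

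**Definition 2.** *Its pullback metric is $\mathbb E[df_t\otimes df_t]=g_t$. Its normalized pullback metric is $G_t=2t\,g_t/v_t$.*

**Theorem 1.** *Let $(X,d,m)$ be a compact $\mathrm{RCD}(K,N)$ probability space that is not a point. For every $\alpha<1/2$, there is a constant $C$ such that*

$$\int_X\left(|G_t-g|+\sqrt t\,|\nabla\log v_t|\right)dm\le Ct^\alpha,\qquad0<t\le1.\tag{16}$$

*The constant is uniform over each compact family $\mathfrak X$ of such spaces with a common essential dimension. In every essential dimension, there is a space on which (16) fails for all $\alpha>1/2$. (See Sections 4 and 5 for the proof.)*

**Remark 1.** Since $G_t$ is bounded, $\|G_t-g\|_{L^p}\le Ct^{\alpha/p}$ for $1\le p<\infty$. The threshold $1/(2p)$ is again optimal. The same bounds hold for $2t$ times the pullback metric of the unit variance field $f_t/\sqrt{v_t}$, which is $G_t-\frac t2\,d\log v_t\otimes d\log v_t$.

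**Remark 2.** On a closed manifold with its volume measure, $v_t=(4\pi t)^{-n/2}(1+O(t))$, so our normalization agrees with (1) to leading order. The better order $O(t)$ in (1) is special and does not extend to our class. The normalization in [4] uses the measure of a ball. Since $m(B_{\sqrt t}(x))v_t(x)$ converges almost everywhere to a dimensional constant [29], Theorem 5.10 of [4] amounts to the statement $G_t\to g$.

The constant in (16) cannot stay bounded when the dimension drops. On a flat torus with a circle much shorter than $\sqrt t$, the tensor $G_t$ nearly vanishes along that circle. The next estimate is uniform even in this situation, and it attains the exponent $1/2$.

**Theorem 2.** *Let $X$ be as in Theorem 1, let $o\in X$, and put $u=d(o,\cdot)^2$. Then*

$$\int_X|(G_t-g)\nabla u|^2\,dm\le C\sqrt t,\qquad0<t\le1,$$

*where $C$ depends only on $K$, $N$ and an upper bound for the diameter.*

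*Proof:* The constants in (2), (F4) and Lemma 1 depend only on these data. Apply (6) to $P_tu$, and use the boundedness of $G_t$ for $u-P_tu$. By (F4) and the spectral theorem, the left side is at most

$$C\left(t\|\Delta P_tu\|_2^2+t\|\nabla u\|_2^2+\|\nabla(u-P_tu)\|_2^2\right)\le Ct+C\int\nabla u\cdot\nabla(u-P_tu).$$

By (2), $|u-P_tu|\le C_1\sqrt t$. Test $\Delta u\le C$ against the nonnegative function $C_1\sqrt t-(u-P_tu)$. This bounds the last integral by $C\sqrt t$. ∎

## 4. PROOF OF THE CONVERGENCE RATE

We treat Euclidean, collapsed and singular scales separately, and then combine the estimates.

Since $X$ is doubling, it has nested Borel partitions into cubes [30]. There are constants $b\le1/100$ and $c>0$ such that each cube $Q$ of generation $i\ge0$ satisfies

$$B_{cr_Q}(z_Q)\subset Q\subset B_{r_Q/10}(z_Q),\qquad r_Q=b^i.$$

Write $B_Q=B_{r_Q}(z_Q)$, $X_Q=X_{z_Q,r_Q}$ and $\langle\cdot\rangle_Q=\langle\cdot\rangle_{z_Q,r_Q}$. Let $Q_i(x)$ be the cube of generation $i$ containing $x$. An *$l$-descendant* of $Q$ is a subcube $Q'$ lying $l$ generations below it. We write $[Q,Q')$ for the $l$ cubes from $Q$ down to the parent of $Q'$.

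### 4.1. Euclidean Scales

Define

$$W(x,r)=\min\left\{1,\ r^2+\inf_u\operatorname{avg}_{B_r(x)}\left(|\Gamma_u-I|^2+r^2|\mathrm{Hess}\,u|^2\right)\right\},$$

where $u:B_r(x)\to\mathbb R^n$ is harmonic. Put $W(Q)=W(z_Q,r_Q)$.

Closeness of $X_{x,r}$ to $\mathbb R^n$ forces $r$ to be small, since the diameters are bounded. By (F2), the only member of $\mathscr M$ that splits off $\mathbb R^n$ is $\mathbb R^n$. Hence (F4) and (F5) give the following.

**(W1)** $W(x,r)\to0$ as $X_{x,r}\to\mathbb R^n$.

**(W2)** For each $\epsilon>0$, there is $\eta>0$ such that $W(x,r)\le\eta$ implies $\operatorname{avg}_{B_{r/4}(x)}D(X_{\cdot,r'},\mathbb R^n)\le\epsilon$ for all $r'\le\eta r$.

Given $\eta\in(0,1)$, call $Q$ *good* if $W(Q)\le\eta$, and *bad* otherwise.

**Lemma 4.** *For each $0<q<2$ and all sufficiently small $\eta$,*

$$\sum m(Q')W(Q')\le C_q\,b^{ql}m(Q),$$

*where the sum runs over the $l$-descendants $Q'$ of $Q$ such that every cube in $[Q,Q')$ is good.*

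*Proof:* Fix an integer $M$, and suppose first that $1\le l\le M$ and $Q$ is good. Choose a competitor $u$ on $B_Q$ with energy at most $2W(Q)$. If $\eta$ is small in terms of $M$, the mean $\bar\Gamma$ of $\Gamma_u$ over $B_{Q'}$ is within $1/2$ of $I$, for every $l$-descendant $Q'$.

Use $\bar\Gamma^{-1/2}u$ as a competitor on $B_{Q'}$. Since $|\nabla\Gamma_u|\le C|\mathrm{Hess}\,u|$ on $\frac12B_Q$, the Poincaré inequality gives

$$W(Q')\le r_{Q'}^2+Cr_{Q'}^2\operatorname{avg}_{3B_{Q'}}|\mathrm{Hess}\,u|^2.$$

The balls $3B_{Q'}$ have bounded overlap. Summing over all $l$-descendants yields

$$\sum m(Q')W(Q')\le C_0b^{2l}m(Q)W(Q),$$

with $C_0$ independent of $M$. Choose $M$ so that $C_0b^{2M}\le b^{qM}$, and iterate. ∎

### 4.2. Collapsed Scales

Fix small parameters $\nu$ and $\delta$. We call a cube $Q$

- *thick* if $\langle D(X_{\cdot,r},\mathbb R^n)\rangle_Q\le\nu$ for all $r\le\delta r_Q$;
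- *thin* if $\langle D(X_{\cdot,r},\mathscr E_{n-1})\rangle_Q\le\nu$ for all $r\in[b\delta r_Q,\delta r_Q]$.

**Lemma 5.** *Fix $\nu>0$.*

*(a) Every compact set of $n$-dimensional spaces in $\mathscr M$ has a neighborhood $U$ such that, for all small $\delta$, every cube with $X_Q\in U$ is thick.*

*(b) There are $j_0\ge1$ and $\eta_0>0$ such that, for all small $\delta$, the $j_0$-descendants of every cube with $W(Q)\le\eta_0$ are thick.*

*Proof:* (a) Let $\epsilon>0$. By (W1) and (W2), there is $\eta'>0$ such that $D(X_{y,r},\mathbb R^n)<\eta'$ implies

$$\operatorname{avg}_{B_{r/4}(y)}D(X_{\cdot,r'},\mathbb R^n)\le\epsilon\qquad\text{for all }r'\le\eta'r.$$

If $\dim Z=n$, then (F2) gives $r_0$ with $\langle D(Z_{\cdot,r_0},\mathbb R^n)\rangle_{z,1}<\epsilon\eta'$. This is an open condition on $Z$. When $X_Q$ satisfies it, Markov's inequality and (5) give $\langle D(X_{\cdot,r'},\mathbb R^n)\rangle_Q\le C\epsilon$ for all $r'\le\eta'r_0r_Q$. Take $\epsilon=\nu/C$ and a finite subcover.

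(b) Choose $j_0$ so that $X\setminus\frac14B_Q$ has $\langle\cdot\rangle_{Q'}$-weight at most $\nu/2$ for all $j_0$-descendants $Q'$. On $\frac14B_Q$, apply (W2) with $\epsilon$ small in terms of $\nu$ and $j_0$. ∎

The next lemma is the central estimate.

**Lemma 6.** *Let $\epsilon\in(0,1)$. For all sufficiently small $\nu$ and all $\delta\le\nu$, there is $l_0$ with the following property. Let $Q$ be thick and $l\ge l_0$. Let $E$ be the union of the $l$-descendants $Q'$ for which at least $(1-\nu)l$ cubes of $[Q,Q')$ are thin. Then*

$$m(E)\le b^{(1-\epsilon)l}m(Q).$$

*Proof:* Put $\Lambda=l\log(1/b)$, $\ell=\log(1/\delta)$ and $H_0=\log(m(Q)/m(E))$. We must show that $H_0\ge(1-\epsilon)\Lambda$, so we may assume $H_0\le\Lambda$.

Fix a large number $A$. In this proof, $o(1)$ denotes a quantity that can be made arbitrarily small, with $A$ fixed, by taking $\nu$ small and then $l$ large in terms of $\nu$ and $\delta$. In particular, we assume $\Lambda\ge\ell$.

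*Step 1: the flow.* Start the heat flow from $\rho_0=1_E/m(E)$. Use the variables $s=r_Q^2e^{-2\sigma}$ and $t=r_Q^2e^{-2\tau}$, where $0\le\sigma\le\Lambda$ and $\tau\ge\sigma+\ell$. In the notation of Lemma 3, put

$$\beta(\sigma)=2s\|\mathrm{Hess}\,u\|_s,\qquad\gamma(\sigma)=2s\|h\|_s.$$

The entropy $\int\rho_s\log\rho_s$ is always at most $-\log m(E)$. By (2), it is at least $-\log m(Q)-C$ at $s=r_Q^2$. Thus (14) gives

$$\int_0^\Lambda\beta^2\,d\sigma\le H_0+C,\qquad\int_0^\Lambda\gamma^2\,d\sigma\le C\Lambda.\tag{17}$$

Define the following functions of $(\sigma,\tau)$:

$$F=n\tau-\int\rho_s\log v_t,\qquad Y=\|G_t-g\|_s,\qquad\bar\zeta=\frac ts+\int\zeta_t\rho_s.$$

The definition of $\zeta_t$ and (13) give

$$\partial_\tau F=\int(n-n_t)\rho_s,\qquad|\partial_\tau F-Y^2|\le\bar\zeta,\tag{18}$$

$$|\partial_\sigma F-\tilde c(\sigma)|\le\beta Y+C\gamma\bar\zeta^{1/2}\le C\gamma,\tag{19}$$

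where $\tilde c$ does not depend on $\tau$. By (5) and (12), uniformly in $\sigma$,

$$\int_{\sigma+\ell}^{2A\Lambda}\bar\zeta\,d\tau=o(1)\Lambda.\tag{20}$$

The number $n_t(y)$ depends continuously on $X_{y,\sqrt t}$ and equals $k$ on $\mathbb R^k$. Since $Q$ is thick, it follows that

$$|\partial_\tau F(0,\tau)|=o(1)\qquad\text{for all }\tau\ge\ell.\tag{21}$$

*Step 2: very small scales.* By (17), (19) and (21),

$$F(\sigma,2A\Lambda)-F(\sigma,A\Lambda)\le o(1)\Lambda+C\int_0^\Lambda\gamma\le(C+o(1))\Lambda.$$

Hence (18) and (20) imply, for every $\sigma$,

$$\frac1{A\Lambda}\int_{A\Lambda}^{2A\Lambda}Y^2\,d\tau\le\frac CA+o(1).\tag{22}$$

*Step 3: thin scales.* Let $Y_*$, $\zeta_*$ and $d_*$ be the values of $Y$, $\bar\zeta$ and $\partial_\tau F$ at $(\sigma,\sigma+\ell)$, where $t=\delta^2s$.

Suppose that $x$ lies in a thin cube $Q''$ and that $\sqrt s\in[br_{Q''},r_{Q''}]$. By (2), (11) and the continuity of $n_t$,

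$$P_s\zeta_t(x)=o(1),\qquad P_s(n-n_t)(x)\ge1-o(1).$$

For each $x\in E$, this applies to all $\sigma\in[0,\Lambda]$ outside a set of length $\nu\Lambda$. All the integrands are bounded, so averaging over $E$ gives

$$\int_0^\Lambda\zeta_*\,d\sigma=o(1)\Lambda,\qquad\int_0^\Lambda d_*\,d\sigma\ge(1-o(1))\Lambda.\tag{23}$$

*Step 4: comparison.* Set

$$\Phi(\sigma)=\frac1{A\Lambda}\int_{A\Lambda}^{2A\Lambda}F(\sigma,\tau)\,d\tau-F(\sigma,\sigma+\ell).$$

By (21), $\Phi(0)\le o(1)\Lambda$. Since $\partial_\tau F\ge-\bar\zeta$, (20) gives $\Phi(\Lambda)\ge-o(1)\Lambda$.

The term $\tilde c$ cancels in $\Phi'$. Thus (19), (20) and (22) give

$$\Phi'\le\beta Y_*-d_*+C\gamma\left(\zeta_*^{1/2}+A^{-1/2}+o(1)\right).$$

By (18), $\beta Y_*\le\frac12(\beta^2+d_*+\zeta_*)$. Integrating and using (17) and (23), we obtain

$$-o(1)\Lambda\le\tfrac12(H_0-\Lambda)+\left(CA^{-1/2}+o(1)\right)\Lambda.$$

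Here $C$ is independent of $A$. Choosing $A$ large, then $\nu$ small, then $l$ large proves the lemma. ∎

### 4.3. Singular Scales

Let $\mathscr S_k$ be the closed set of normalized pointed $\mathrm{RCD}(0,N)$ spaces that split off $\mathbb R^k$.

**Lemma 7.** *Let $0<\theta\le1$, and let $Z=\mathbb R^k\times Y\in\mathscr S_k$, where $k<n$ and $\operatorname{diam}Y\ge\theta$. For $r\le1$, the $r$-neighborhood of*

$$\{y\in B_1(z):D(Z_{y,r},\mathscr S_{k+1})\ge\theta\}$$

*has measure at most $C_\theta r$.*

*Proof:* By compactness and the splitting theorem, there is $R=R(\theta,N)$ such that no point of this neighborhood projects to the midpoint of a geodesic of length $2Rr$ in $Y$. Put $a=8Rr/\theta$. We may assume $a<1/2$.

Let $o_1$ be the base point of $Y$, and choose $o_2$ at distance $\theta/4$ from it. Let $T_j$ be the contraction of $B_4(o_j)$ toward $o_j$ by the factor $1-a$. By (F1), the set $B_4(o_j)\setminus T_j$ has relative measure at most $Na$.

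A point of $T_1\cap T_2$ has distance at least $\theta/8\ge Rr$ from some $o_j$. A geodesic from this $o_j$ extends past the point by at least $a\theta/8=Rr$. The neighborhood therefore lies in $B_2(0)\times(B_2(o_1)\setminus(T_1\cap T_2))$, whose measure is at most $Ca$. ∎

### 4.4. Counting Scales

**Proposition 1.** *For all $\kappa,\eta\in(0,1)$, the bad cubes of generation $L$ have total measure at most $C_{\kappa,\eta}b^{\kappa L}$.*

*Proof:* Choose $\epsilon>0$ with $3\epsilon<1-\kappa$. Fix $\nu$ as in Lemma 6, with $\nu<D(\mathbb R^n,\mathscr E_{n-1})/3$. It suffices to treat small $\eta$, so we assume that Lemma 5(b) applies, and that Lemma 4 applies with $q=3/2$.

If the proposition fails, there is a sequence of spaces in $\mathfrak X$ and generations $L\to\infty$ for which the union $E$ of the bad cubes satisfies $m(E)\ge b^{\kappa L}$.

*Step 1: a limit distribution.* Choose $x$ uniformly in $E$ and $i$ uniformly in $\{0,\dots,L-1\}$. Along a subsequence, the law of $X_{Q_i(x)}$ converges to a probability measure $\mathbb P$ on $\mathscr M$. It is concentrated on the $\mathrm{RCD}(0,N)$ spaces, which we partition into the Borel classes

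$$\mathscr C=\{\dim Z<n\},\qquad\mathscr N_k=\{\dim Z=n\}\cap(\mathscr S_k\setminus\mathscr S_{k+1})\quad(0\le k<n),\qquad\mathscr N_n=\{\mathbb R^n\}.$$

Each class is invariant under $Z\mapsto Z_{y,r}$.

Put $\epsilon'=\epsilon\nu/5$. Choose compact sets $\mathscr K_{\mathscr C}\subset\mathscr C$ and $\mathscr K_k\subset\mathscr N_k$ of total mass greater than $1-\epsilon'$. By (F2) and Egorov's theorem, we may arrange that $\langle D(Z_{\cdot,r},\mathscr E_{n-1})\rangle_{z,1}\to0$ uniformly on $\mathscr K_{\mathscr C}$ as $r\to0$.

Using Lemma 5, fix $\delta\le\nu$ so small that the following hold:

- cubes with $X_Q$ near $\mathscr K_{\mathscr C}$ are thin;
- cubes with $X_Q$ near some $\mathscr K_k$ are thick;
- cubes of generation zero, and $j_0$-descendants of good cubes, are thick.

By compactness, there is $\theta>0$ such that, for $k<n$, every $Z=\mathbb R^k\times Y\in\mathscr K_k$ has $\operatorname{diam}Y\ge\theta$ and $D(Z,\mathscr S_{k+1})>\theta$. Now fix an integer $M\ge\max(l_0,j_0)$, large in terms of all the preceding choices.

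*Step 2: neighborhoods.* We can choose disjoint open neighborhoods $U_{\mathscr C}$ and $U_k$ of the compact sets, with union $U$, that have the following properties.

1. If $X_Q\in U_{\mathscr C}$, then $Q$ is thin, and no $l$-descendant with $0\le l\le M$ is thick.
2. If $X_Q\in U_k$, then $Q$ is thick. If $k=n$, all its $l$-descendants with $0\le l\le M$ are good.
3. If $X_Q\in U_k$ with $k<n$, then every $M$-descendant with $X_{Q'}\in U$ has $X_{Q'}\in U_k$. These descendants have total measure at most $b^{(1-\epsilon)M}m(Q)$.

To verify them, let $X_Q$ converge to a space $Z$ in one of the compact sets. Its descendants in the next $M$ generations are bounded in number, and they subconverge to rescalings of $Z$.

For property 1, a limit $Z'$ of thick descendants would satisfy $\langle D(Z'_{\cdot,r},\mathbb R^n)\rangle_{z',1}\le\nu$ for all $r\le\delta$. As $\dim Z'<n$, letting $r\to0$ contradicts the choice of $\nu$. Property 2 follows from the choice of $\delta$ and (W1).

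The first assertion of property 3 follows from the invariance of the classes. For the second, take $U_k$ inside $\{D(\cdot,\mathscr S_{k+1})>\theta\}$. The centers of the relevant descendants then converge to points of the set in Lemma 7, with $r=b^M$. Their inner balls are disjoint, so by doubling their total relative measure has upper limit at most $C_\theta b^M$. This is less than $b^{(1-\epsilon)M}$ for large $M$.

*Step 3: marked pairs.* Let $Q'$ be an $l$-descendant of $Q$, with $l\ge M$. Call $(Q,Q')$ *marked* in each of these cases:

- (I) $Q$ is thick, and at least $(1-\nu)l$ cubes of $[Q,Q')$ are thin.
- (II) $l=M$, and $X_Q,X_{Q'}\in U_k$ for some $k<n$.
- (III) $Q'$ is bad, and all cubes of $[Q,Q')$ are good.

For fixed $Q$ and $l$, Lemma 4 bounds the relative measure in case (III) by $C\eta^{-1}b^{3l/2}\le b^l$. Together with Lemma 6 and property 3, this gives

$$\sum_{Q':\,(Q,Q')\text{ marked}}m(Q')\le3b^{(1-\epsilon)l}m(Q),\tag{24}$$

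where the sum runs over $l$-descendants.

*Step 4: marked pairs cover most scales.* Fix $x\in E$ and write $Q_i=Q_i(x)$. Call $i<L$ *exceptional* if $i+M\ge L$, or $X_{Q_i}\notin U$, or $X_{Q_{i+M}}\notin U$.

We have $\mathbb P(U)>1-\epsilon'$. For large $L$, Markov's inequality shows that at least half of $E$, by measure, consists of points with at most $4\epsilon'L+M$ exceptional indices. Fix such a point.

We walk from $0$ to $L$, visiting only thick cubes before $L$. From $i$, jump to some $j\le L$ for which $(Q_i,Q_j)$ has type (II) or (III), if there is one. The cube $Q_j$ is then thick, by property 2 in case (II), and because $Q_{j-j_0}$ is good in case (III). If there is no such $j$, jump to the next thick index, or to $L$ if none remains.

Consider a step from $i$ to $j$ that is not marked. The index $i$ is exceptional. Otherwise $X_{Q_i}\in U_k$ for some $k$, by property 1. A jump of type (II) would then be available if $k<n$. A jump of type (III) would be available if $k=n$, because $Q_L$ is bad.

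A nonexceptional index $i'\in(i,j)$ is not thick, so $X_{Q_{i'}}\in U_{\mathscr C}$. Hence $Q_{i'}$ is thin and $j>i'+M$. Since the step is not of type (I), at least $\nu(j-i)$ indices in $[i,j)$ are exceptional. The unmarked steps therefore have total length at most

$$(4\epsilon'L+M)/\nu\le\epsilon L$$

for large $L$.

*Step 5: counting.* Fix a collection of nonoverlapping integer intervals in $[0,L]$, each of length at least $M$, with total length at least $(1-\epsilon)L$. Apply (24) repeatedly, starting from the finest interval. The points for which all these intervals are marked have measure at most $3^{L/M}b^{(1-\epsilon)^2L}$.

The number of collections is at most $\big(\sum_{j\le L/M}\binom{L+1}j\big)^2$. Its product with $3^{L/M}$ is at most $b^{-\epsilon L}$ when $M$, and then $L$, is large. Thus $m(E)\le2b^{(1-3\epsilon)L}$, which contradicts $m(E)\ge b^{\kappa L}$ as $L\to\infty$. ∎

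### 4.5. Proof of (16)

Choose $\kappa\in(0,1)$ with $\kappa^2/2>\alpha$, and choose $\eta$ as in Lemma 4 with $q=2\kappa$.

For each good cube $Q'$ of generation $L$, take its largest ancestor $Q$ such that all cubes from $Q$ to $Q'$ are good. Such an ancestor has generation zero or has a bad parent. By Proposition 1, those of generation $i$ have total measure at most $Cb^{\kappa i}$. Applying Lemma 4 and Cauchy–Schwarz, and adding the bad cubes of generation $L$, we get

$$\sum_{Q'\text{ of generation }L}m(Q')\sqrt{W(Q')}\le C\sum_{i=0}^Lb^{\kappa i}b^{\kappa(L-i)}=C(L+1)b^{\kappa L}.\tag{25}$$

Given $t$, choose $r=b^L$ with $br<t^{\kappa/2}\le r$. Let $I_t$ be the bounded integrand in (16). We claim that every cube $Q$ of generation $L$ satisfies

$$\operatorname{avg}_QI_t\le C\sqrt{W(Q)}.\tag{26}$$

We may assume $W(Q)<1$. Choose a harmonic map $u$ on $B_Q$ with energy at most $2W(Q)$ and $u(z_Q)=0$. Where $|\Gamma_u-I|\le1/2$, the gradients $\nabla u_j$ form a uniformly nondegenerate basis of the tangent space. Therefore, on $Q$,

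$$I_t\le C|\Gamma_u-I|+C\sum_j\left(|(G_t-g)\nabla u_j|+\sqrt t\,|\nabla u_j\cdot\nabla\log v_t|\right).$$

The first term has mean at most $C\sqrt{W(Q)}$.

For the others, apply Lemma 1 to $\chi u_j$, with $\chi$ the cutoff from (F4). The corresponding function $h$ satisfies

$$\int_Xh\le\frac{Cm(Q)}r,\qquad\int_{\frac14B_Q}h\le\frac{Cm(Q)\sqrt{W(Q)}}r.$$

Outside $\frac14B_Q$, (2) gives $\mathcal A_t1_Q\le Ce^{-cr^2/t}$. Since $\mathcal A_t$ is symmetric,

$$\sqrt t\operatorname{avg}_Q\mathcal A_th\le C\frac{\sqrt t}r\left(\sqrt{W(Q)}+e^{-cr^2/t}\right).$$

Here $\sqrt t\le r$ and $e^{-cr^2/t}\le C_\kappa r\le C_\kappa\sqrt{W(Q)}$. This proves (26).

Combining (25) and (26) gives

$$\int_XI_t\le C(1+|\log t|)\,t^{\kappa^2/2}\le Ct^\alpha.\qquad∎$$

## 5. SHARPNESS

Let $X=[0,1]\times\mathbb T^{n-1}$, with the flat metric and Lebesgue measure. This is an $\mathrm{RCD}(0,n+1)$ space of essential dimension $n$. It is also a collapsed limit of closed manifolds with nonnegative curvature, since thin capped cylinders converge to the interval.

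The heat kernel is a product, so the torus factor cancels from $G_t(\partial_x,\partial_x)$. For $x,y\le1/2$, the Neumann kernel of the interval is

$$(4\pi t)^{-1/2}\left(e^{-(x-y)^2/4t}+e^{-(x+y)^2/4t}\right),$$

up to an error that is $O(e^{-c/t})$ together with its derivatives. Differentiating gives

$$G_t(\partial_x,\partial_x)-1=\frac{2(x^2/t-1)}{e^{x^2/t}+1}+O(e^{-c/t}).$$

For small $t$, the absolute value is at least $1/2$ whenever $x\le\sqrt t/2$. Consequently,

$$\int_X|G_t-g|^p\,dm\ge2^{-p-1}\sqrt t.$$

This proves the last assertion of Theorem 1 and the optimality in Remark 1. Taking $n=1$ and $o=1$ shows that the order in Theorem 2 is optimal as well.

## 6. CONCLUSION

The heat kernel GRF recovers the metric of every compact $\mathrm{RCD}(K,N)$ space at a polynomial rate. The supremum of the $L^1$ exponents valid on this class is exactly $1/2$, whatever the dimension. We attained this exponent in mean square along geodesic directions, uniformly under collapse. We have not determined whether (16) holds at $\alpha=1/2$ itself, and our proof does not give an explicit value for its constant.
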